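# Shattering to Capacity: The Largest Shattered Set Through a Given Sequence

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sampling guarantees for frequent sequence mining bound the VC-dimension through the *capacity* $\mathsf c(\tau)$ of each transaction $\tau$, which is its number of distinct subsequences. We ask how large a shattered set a given transaction can really belong to. For every transaction of item-length $n$, over every alphabet, the answer is $\log_2(\mathsf c(\tau)/n)+o(\log \mathsf c(\tau))$. The capacity bound is thus asymptotically tight exactly when the capacity is superpolynomial in $n$. Up to an additive $o(n)$, the shattered set can consist of small perturbations of $\tau$.**

As consequences, subsequence patterns have VC-dimension $(\log_2\varphi+o(1))n$ on binary strings of length $n$, where $\varphi$ is the golden ratio, and binary patterns of length $\ell$ have VC-dimension $(1-o(1))\ell$. The previously published lower bounds were $n/3$ and $\ell/5$.

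## I. Introduction

The progressive miner ProSecCo [1] derives its error bars from the *s-index*, a bound on the empirical VC-dimension of the transactions read so far. The bound rests on a count. A member $\tau$ of a shattered set of size $d$ lies in $2^{d-1}$ subsets of it, and each needs a different subsequence of $\tau$. Hence $d\le 1+\log_2\mathsf c(\tau)$.

The authors of [1] conjecture that the s-index is attained on some dataset, and they propose sharper estimates of the capacity as future work. The conjecture has a degenerate solution, familiar from itemset mining [2]: take the $d$ one-itemset transactions $\{1,\dots,d+1\}\setminus\{i\}$, $i\le d$. This example involves neither order nor repetition, so it does not tell us whether capacity is the right thing to estimate for real sequences.

There is reason for doubt. The string $0101\cdots$ of length $n$ has about $2^{0.694n}$ subsequences, but it does not offer $0.694n$ independent choices in any evident way. We therefore ask the question one transaction at a time: *given $\tau$, how large can a shattered set containing $\tau$ be?*

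*Contributions:* We answer this question to first order for all transactions.

- The largest such set has size $\log_2(\mathsf c(\tau)/n)+o(\log\mathsf c(\tau))$ (Theorem 2). This identifies, to first order, the best possible score for any bound that, like the s-index, scores transactions separately.
- The subsequences of $\tau$ shatter $\log_2\mathsf c(\tau)-o(n)$ transactions that use the same items as $\tau$, are no longer, and differ from it by $O(n/\log n)$ insertions and deletions (Theorem 1).
- For every alphabet and all bounds $n$ and $\ell$ on the lengths of strings and patterns, we determine the VC-dimension up to $o(n)$ (Theorem 3). Corollary 1 gives explicit constants.

## II. Related work

Riondato and Upfal [2] bounded the VC-dimension of itemsets by the d-index and showed that this bound can be attained. Servan-Schreiber, Riondato and Zgraggen [1] introduced the s-index for sequences. Santoro, Tonon and Vandin [3] refined the estimate of the capacity and also gave bounds based on Rademacher complexity. Egho et al. [4] studied how to count subsequences of itemset sequences. Flaxman, Harrow and Sorkin [5] studied the strings with the most subsequences. For our question, these works on sequences supply upper bounds only.

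The closest lower bounds are due to DiCicco and Reichman [6, Theorem 6], who reduce from set disjointness and do not aim at optimal constants. On binary strings of length $n$, they place the VC-dimension between $n/3$ and $n+1$. For patterns of length $\ell\le 5n/6$, they place it between $\ell/5$ and $\ell$. We find both leading constants, the second for $n\ge5\ell/2$. For contiguous patterns the dimension is only logarithmic [7].

Two of our tools have precedents. Gadgets that compute a disjunction by sequence alignment appear in hardness proofs for the longest common subsequence [8], [9], and Lohrey [10] shows that binary subsequence testing is $\mathsf{NC}^1$-hard. Such reductions may design and lengthen both strings. Our patterns must instead fit inside a prescribed $\tau$ and waste almost none of its capacity. Lemma 5 is a Hall-type argument of the kind used for cuckoo hashing [11].

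## III. Preliminaries

Logarithms are binary, and $E(n)=n\log\log n/\log n$. Implied constants are absolute unless stated otherwise.

### A. Sequences and capacity

A *sequence* is a finite list of nonempty sets of items, called *itemsets*. Its *length* $|x|$ is the number of itemsets, and its *item-length* $\|x\|$ is the sum of their sizes. A *string* is a sequence of singletons, which we write as letters. A *factor* is a contiguous part of a sequence.

An *embedding* of $x$ in $\tau$ maps the itemsets of $x$ to supersets at strictly increasing positions of $\tau$. If one exists we write $x\sqsubseteq\tau$, and the greedy leftmost embedding then succeeds.

The *capacity* $\mathsf c(\tau)$ is the number of distinct nonempty $x\sqsubseteq\tau$. Put $h(\tau)=\log(\mathsf c(\tau)+1)$.

A *run* is a maximal factor of the form $a^M$, $M\ge1$, with $a$ a letter. Every sequence splits into *units*, namely its runs and its itemsets of size at least two. The *weight* of a unit is its value of $h$. This is $\log(M+1)$ for a run $a^M$ and $|B|$ for an itemset $B$.

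*Lemma 1:*

1. $h(\sigma\sigma')\le h(\sigma)+h(\sigma')$ and $h(\sigma)\le\|\sigma\|$.
2. Removing the last $r$ item occurrences lowers $h$ by at most $r+1$.
3. Shrinking a run $a^M$ to $a$ lowers $h$ by at most $\log M$.
4. The total weight of the units of $\tau$ is at most $5h(\tau)$.

*Proof:* Part 1 is immediate.

For part 2, a subsequence is determined by its surviving part, the removed occurrences it uses, and one more bit. The bit says whether the first removed occurrence used shares an itemset with the surviving part.

For part 3, suppose the leftmost embedding of $x$ uses $j$ letters of the run. If $j>1$, drop all but one of them. The result is a subsequence of the shrunken sequence, and its leftmost embedding shows where the letters were dropped. So the result and $\max(j,1)$ determine $x$.

For part 4, let the runs have lengths $M_1,\dots,M_R$, and let the other units have total size $n_2$. Replacing those other units by nonempty subsets gives $h\ge n_2/2$. Shortening runs gives $h\ge\sum\log M_i$. Finally, shrink all runs to one letter and delete any subset of the odd-numbered ones. Two different choices disagree at the first run where they differ, so $h\ge R/2$. The total weight is at most $n_2+R+\sum\log M_i\le5h$. ■

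A nonempty $x\sqsubseteq\sigma$ is *tight* in $\sigma$ if every embedding of $x$ uses both the first and the last position of $\sigma$.

*Lemma 2:* A nonempty $\sigma$ has at least $\mathsf c(\sigma)/|\sigma|^2$ tight subsequences.

*Proof:* Given a nonempty $x\sqsubseteq\sigma$, append the part of $\sigma$ that follows its leftmost embedding. Then prepend the part of $\sigma$ that precedes the rightmost embedding of the result. The outcome is tight, and together with the two added lengths it determines $x$. ■

### B. VC-dimension and scores

A family $X$ of sequences, called *patterns*, *shatters* a set $S$ of transactions if every subset of $S$ equals $\{T\in S: x\sqsubseteq T\}$ for some $x\in X$. If no family is named, all nonempty patterns are allowed. The *empirical VC-dimension* of a dataset is the size of its largest shattered subset.

*Definition 1:* The *shattering number* $\mathsf{sh}(\tau)$ is the largest size of a shattered set that contains $\tau$.

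Our upper bounds on $\mathsf{sh}(\tau)$ allow the other members to use any items. Our lower bounds use only the items of $\tau$, and only strings if $\tau$ is a string.

A *score* assigns a number to each transaction. Its *index* on a dataset is the largest $d$ such that at least $d$ transactions score at least $d$. The s-index has this form, with an added incomparability condition that shattered sets always satisfy.

Call a score *valid* if its index bounds the empirical VC-dimension on every dataset. Taking a shattered set as the dataset shows that a valid score is at least $\mathsf{sh}$ everywhere, and $\mathsf{sh}$ is itself valid. Thus $\mathsf{sh}$ is the least valid score.

## IV. Construction

### A. Intuition and motivation

In $(01)^{n/2}$, a pattern may keep every $1$ and any set of $0$'s. Deleting one $0$ from the transaction tests whether the pattern kept it. This shatters $n/2$ transactions but wastes a constant fraction of $h$ on separators.

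To avoid the waste, we cut $\tau$ into *cells* of logarithmic size and let the pattern take one of many values in each cell. A transaction cannot in general read a chosen bit of such a value. It can, however, test whether the value equals a given one, and it can take the disjunction of many such tests. These disjunctions suffice to recover almost all of the information in the cells as independent bits. Long runs store information in their lengths and need a second mechanism, given in Section IV-D.

### B. Building blocks

The first lemma lets a transaction examine one part of a pattern and ignore the rest.

*Lemma 3:* Let $x=x_1\cdots x_m$. Suppose that, for each $l$, one of the following holds:

- $x_l$ is tight in $\sigma_l$;
- $\sigma_l=a^M$, and $x_l=a^z$ is a run of $x$ with $1\le z\le M$.

Then for all $i\le j$ and every sequence $T$,
$$x\sqsubseteq\sigma_1\cdots\sigma_{i-1}\,T\,\sigma_{j+1}\cdots\sigma_m\iff x_i\cdots x_j\sqsubseteq T .$$

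*Proof:* The implication from right to left is clear. For the converse, fix an embedding. Let $l<i$ and suppose that $x_l$ starts no earlier than $\sigma_l$ does. Then $x_{l+1}$ starts after $\sigma_l$ ends. In the first case this follows from tightness, and in the second case the first itemset of $x_{l+1}$ fits nowhere in $\sigma_l$. By induction, $x_i$ starts no earlier than $T$. By symmetry, $x_j$ ends no later than $T$. ■

*Definition 2:* A *system* for $\sigma$ consists of a *base* $\hat\sigma\sqsubseteq\sigma$, a nonempty family of patterns tight in $\hat\sigma$, and a set of *witnesses* shattered by these patterns. Its *size* is the number of witnesses.

Systems for consecutive factors can be concatenated. We concatenate the bases, concatenate the patterns in all ways, and surround each witness by the other bases. By Lemma 3 the new patterns are tight and the sizes add.

A single itemset $B$ has an *itemset system* of size at least $|B|-2$. Fix $\min(2,|B|)$ of its items. The patterns are the subsets containing them, and the witnesses are the sets $B\setminus\{i\}$ for the other items $i$.

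The next lemma computes a disjunction.

*Lemma 4:* For $1\le j\le N$ let $P_j=\lambda_jx_j\rho_j$, where $\lambda_j$ and $\rho_j$ are nonempty strings. Assume that:

1. for $j<N$, the last letter of $\rho_j$ does not occur in $\lambda_{j+1}$, and the first letter of $\lambda_{j+1}$ does not occur in $\rho_j$;
2. $\lambda_jx_j\sqsubseteq T_j$ and $x_j\rho_j\sqsubseteq T_j$ for all $j$.

Then
$$P_1\cdots P_N\sqsubseteq T_1(\lambda_2\rho_1)T_2(\lambda_3\rho_2)\cdots(\lambda_N\rho_{N-1})T_N$$
if and only if $P_j\sqsubseteq T_j$ for some $j$.

*Proof:* Suppose $P_j\sqsubseteq T_j$. For $i<j$, embed $\lambda_ix_i$ in $T_i$ and $\rho_i$ in the parenthesis after it. For $i>j$, embed $\lambda_i$ in the parenthesis before $T_i$ and $x_i\rho_i$ in $T_i$.

Now suppose that no $P_j\sqsubseteq T_j$. We show that in any embedding, $P_j$ ends after $T_j$, which is impossible for $j=N$. The claim holds for $j=1$. If it holds for $j$, then by assumption 1, $P_j$ ends in the displayed copy of $\rho_j$ or later. By assumption 1 again, $P_{j+1}$ starts in $T_{j+1}$ or later. It therefore ends after $T_{j+1}$. ■

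Consider $q$ variables with values in $\{1,\dots,q\}$. A *query* names at most one value for each variable. It is true if some variable takes its named value.

*Lemma 5:* For $q=2^v$ there is a list of at least $q\,(v-O(\log(v+2)))$ queries on which every combination of truth values occurs.

*Proof:* We may assume $v\ge16$. Put $\mu=v-\lceil2\log v\rceil-2$ and $G=q-\lceil q/v\rceil$. Choose $\pi(j,g)\in\{0,1\}^\mu$ independently and uniformly for $j\le q$ and $g\le G$.

We claim that, with positive probability, for all $y_1,\dots,y_G\in\{0,1\}^\mu$ there is an injection $g\mapsto j(g)$ with $\pi(j(g),g)=y_g$. If not, Hall's theorem gives $s$ indices $g$, with values $y_g$, whose admissible $j$ all lie in a set of size $s-1$. There are at most $2^{3vs}$ such configurations. Since $q-s+1\ge q/v$ and $2^{-\mu}q\ge4v^2$, each has probability
$$(1-2^{-\mu})^{s(q-s+1)}\le\exp(-4vs).$$
The sum of $2^{3vs}\exp(-4vs)$ over $s\ge1$ is below one, which proves the claim.

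Fix such a $\pi$. For $g\le G$ and $i\le\mu$, query $(g,i)$ names the value $g$ for each variable $j$ such that bit $i$ of $\pi(j,g)$ is $1$. Given $y_1,\dots,y_G$, set variable $j(g)$ to $g$, and set the unmatched variables to $q>G$. Query $(g,i)$ then returns bit $i$ of $y_g$. The number of queries is $G\mu\ge q(\mu-2)$. ■

Finally, we need a way to locate a part of a pattern. Let $J$ be the set of items of a sequence $\sigma$. If $\sigma$ is a string, let $U$ list $J$ in some order. Otherwise let $U$ be the single itemset $J$. The *ruler* is $\Omega=UUU\cdots$, with period $p=|U|$. We write $\Omega(i,j]$ for its factor at positions $i+1,\dots,j$.

Each itemset of an $x\sqsubseteq\sigma$ fits at exactly one position of $U$, called its *phase*. A *descent* of $x$ is a pair of consecutive itemsets whose phase does not increase. Let $\mathrm{end}(i,x)$ be the position where the leftmost embedding of $x$ in $\Omega$ after position $i$ ends, with $\mathrm{end}(i,x)=i$ for empty $x$.

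Between consecutive itemsets, the embedding enters a new period exactly at a descent. Hence $\mathrm{end}(\cdot,x)$ depends only on the first phase, the last phase and the number of descents of $x$. Moreover,
$$\mathrm{end}(i+p,x)=\mathrm{end}(i,x)+p,\qquad \mathrm{end}(i,x)\le i+p|x|,\tag{1}$$
$$\mathrm{end}(i,x)\ge i+pb\quad\text{if $x$ has more than $b$ descents.}\tag{2}$$

### C. Description and correctness analysis

*Theorem 1:* Every transaction $\tau$ of sufficiently large item-length $n$ has a system of size at least $h(\tau)-O(E(n))$. Each witness has item-length at most $n$, uses only items of $\tau$, and is a string if $\tau$ is. It also shares with $\tau$ a subsequence of item-length $n-O(n/\log n)$.

We first prove a version in which the values allowed in each cell are prescribed. Put $W=n^{1/3}$ and $b=\lfloor(\log n)/6\rfloor$, so that $2^b\le\sqrt W$. A *small cell* is a nonempty sequence of item-length at most $b$. A *large cell* is a single itemset with more than $b$ items.

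*Lemma 6:* Let $n$ be large, and let $\sigma=\sigma_1\cdots\sigma_m$ consist of $m\le3n/b$ cells, with $\|\sigma\|\le n$. Let $Y_i$ be a nonempty family of sequences tight in $\sigma_i$. Then $\sigma$ has a system of size at least $\sum_i\log|Y_i|-O(E(n))$ with the following properties.

1. The base has item-length at least $\|\sigma\|-2n/b$.
2. Each witness is obtained from the base by deleting one item, or by replacing a factor of item-length at most $W$ with one of item-length at most $2W^2$. It uses only items of $\sigma$, and it is a string if $\sigma$ is.
3. If $\sigma$ is a string and all members of $Y_i$ have length $\ell_i$, then all patterns have the same length, which is at most $\sum_i\ell_i$.

*Proof:* Group the cells greedily into $O(n/W)$ consecutive *windows*, each of which has item-length at most $W$ or is a single cell. We build a system for each window and concatenate them.

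*Frames.* Call a cell *rich* if it contains two distinct items. Any other cell has the form $a^j$, and its family has just one member.

Cut the window into consecutive *chunks* with exactly $6b$ rich cells each, followed by a remainder with fewer. Choose $s$ so that the chunks numbered $s$ or $s+1$ modulo $b$ hold at most a $2/b$ fraction of the window's item-length. A *frame* consists of $b$ consecutive chunks, the first of which is numbered $s+1$ modulo $b$. The frames are contiguous, and fewer than $12b^2$ rich cells of the window lie outside them.

*Guards.* Replace the first and last chunks of frame $j$ by strings $\lambda_j$ and $\rho_j$ of length $6b$, taking one item from each rich cell. We call these strings *guards*. After all the replacements, the window is our base, and property 1 holds.

We can meet assumption 1 of Lemma 4 because each rich cell offers two items. First choose the last letter of $\rho_j$ and a different first letter of $\lambda_{j+1}$. Then choose the other letters of each of these two guards so as to avoid the one forbidden letter.

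Each frame gets a ruler, on the items of the window, in which both of its guards have more than $b$ descents. This is automatic if the window is not a string. Otherwise, split the two guards into $4b$ triples and order the items at random. A triple has no descent with probability at most $1/6$. So in some order fewer than $b$ triples lack a descent, and we use that order.

*Patterns.* A pattern copies the guards and takes one value in each remaining cell. Large cells use their itemset systems. The small rich cells that remain inside frames are *active*. Every other cell takes a fixed member of its family.

In an active cell, keep only members of $Y_i$ with a common item-length and a common number of descents. We can keep exactly $2^{v_i}$ of them, where $v_i$ is an integer and
$$\log|Y_i|-2\log b-1\le v_i\le b .$$
By tightness, the kept members also share their first and last phases. Consequently, in each cell of a frame, $\mathrm{end}(\cdot,x)$ is the same for all allowed values $x$.

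*Equality tests.* Fix an active cell and an allowed value $u$ for it. Write the part of a pattern in that frame as $P=\lambda x'xx''\rho$, where $x$ is the value of the cell. The positions
$$\alpha=\mathrm{end}(0,\lambda x'),\qquad\beta=\mathrm{end}(\alpha,x),\qquad\gamma=\mathrm{end}(\beta,x''\rho)$$
do not depend on the pattern. Define
$$T=\Omega(0,\alpha]\;u\;\Omega(\beta,\gamma].$$

We claim that $P\sqsubseteq T$ if and only if $x=u$. One direction is clear. If $x\ne u$, then $x\not\sqsubseteq u$, because their item-lengths are equal. The leftmost embedding of $\lambda x'$ ends at $\alpha$, so $x$ can only end in the last factor of $T$. It must end at a position with the phase of $\beta$, hence at $\beta+p$ or later. By (1), $x''\rho$ then cannot end before $\gamma+p$. This proves the claim.

Next we check assumption 2 of Lemma 4 for every pattern. By (1), $\beta\le\alpha+pb$.

- To embed $\lambda x'xx''$, put $\lambda x'$ in $\Omega(0,\alpha]$ and start $xx''$ after position $\alpha+pb\ge\beta$. It ends at $\mathrm{end}(\alpha,xx'')+pb$, which is at most $\gamma$ by (2) applied to $\rho$.
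- To embed $x'xx''\rho$, start $x'x$ after position $\mathrm{end}(0,\lambda)-pb$, which is nonnegative by (2). It ends at $\beta-pb\le\alpha$. Put $x''\rho$ in $\Omega(\beta,\gamma]$.

Every frame also has a test that always fails, namely $\Omega(0,\mathrm{end}(0,P)-1]$. It satisfies assumption 2 as well. Without $\rho$ the embedding ends earlier, and without $\lambda$ it can be shifted back by one period.

*Witnesses.* Classify the active cells of the window by $v_i$ and by their rank among the active cells of their frame. There are $O(b^3)$ classes, and each has at most one cell per frame. Split each class with $v_i=v$ into teams of $2^v$ cells, leaving fewer than $2^b$ cells over. Apply Lemma 5 to each team, with its cells as the variables.

A query asks for at most one equality test per frame. Give the other frames the failing test, combine all the tests by Lemma 4, and substitute the result for the frames in the base. By Lemma 3, a pattern embeds in this witness exactly when the query is true. The witnesses of the large cells are substituted into the base in the same way. Different teams and large cells involve disjoint cells, so the whole set of witnesses is shattered.

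A test for $P$ contains at most $|P|$ periods of the ruler, each of item-length at most $W$. A substituted factor therefore has item-length at most $W^2+2W\le2W^2$. This gives property 2. Property 3 holds because a guard has at most one letter for each cell it replaces.

*Size.* We compare the number of witnesses with $\sum\log|Y_i|$, using $\log|Y_i|\le\|\sigma_i\|$.

- The replaced chunks lose at most $2n/b$.
- Each large cell loses at most $2$, and each cell in a team loses $O(\log b)$.
- Leftover cells and small rich cells outside frames lose $O(b^42^b)$ per window.

The total loss is $O(n\log b/b+nb^4/\sqrt W)=O(E(n))$. ■

*Proof of Theorem 1:* Remove the last $\lceil2W^2\rceil$ item occurrences of $\tau$ and cut the rest greedily into cells. Two consecutive cells have total item-length above $b$, so there are at most $3n/b$ cells. Let $Y_i$ consist of all tight subsequences of cell $i$. Lemmas 1 and 2 give $\sum\log|Y_i|\ge h(\tau)-O(E(n))$. Now apply Lemma 6. Its first two properties give the claims about the witnesses. ■

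### D. Handling long runs

By Lemma 1, the error in Theorem 1 is negligible compared with $h(\tau)$ when runs have bounded length. With long runs it can exceed $h(\tau)$, and the capacity bound can really be loose: $a^n$ has capacity $n$, but its subsequences form a chain. We show that, to first order, the contribution of one longest run is the only loss.

*Theorem 2:* Uniformly over all transactions and alphabets, as $\mathsf c(\tau)\to\infty$,
$$\mathsf{sh}(\tau)=\log\frac{\mathsf c(\tau)}{\|\tau\|}+o(\log\mathsf c(\tau)).$$

We need witnesses that read the lengths of all but one of several runs, whatever short material lies between them.

*Lemma 7:* Fix a ruler with at least two items, letters $a_1,\dots,a_r$ of it, and an integer $L\ge0$. Put $\Delta=L+4$ and $Q=r\Delta$. Let $M_1,\dots,M_r\ge8Q$ be integers, of which $M_g$ is the largest. Then there is a list of at least
$$\sum_{i\ne g}(\log M_i-\log Q-4)$$
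sequences with the following property. Let $y_1,\dots,y_{r-1}$ be any sequences of length at most $L$ that embed in the ruler and make each $a_i^{z_i}$ a run of
$$x=a_1^{z_1}y_1a_2^{z_2}\cdots y_{r-1}a_r^{z_r}.$$
Then the patterns $x$ with $1\le z_i\le M_i$ shatter the list.

*Proof:* Let $m_i$ be the largest power of two not exceeding $M_i/(8Q)$. Set $d_0=d_r=0$. For $i=1,\dots,g-1$, obtain $d_i$ from $d_{i-1}$ by overwriting its lowest $\log m_i$ bits freely. For $i=r,\dots,g+1$, obtain $d_{i-1}$ from $d_i$ in the same way. All $d_i$ lie in $[0,m_g)$, and $|d_i-d_{i-1}|<m_i$ for every $i$. There are $\sum_{i\ne g}\log m_i$ free bits, and we construct one witness for each.

Define
$$e_i(d)=i\Delta+Q(2m_1+\dots+2m_i+d),\qquad e_i=e_i(d_i).$$
Then $e_0=0$, the value $e_r$ does not depend on the free bits, and $\Delta\le e_i-e_{i-1}\le M_i/2$.

Consider the leftmost embedding of $x$ in $\Omega$. Run $1$ starts in period $1$. If run $i-1$ ends in period $e_{i-1}$, then run $i$ starts in a period between $e_{i-1}$ and $e_{i-1}+L+1$. So we can choose $z_i\in[2,M_i]$ successively to make each run $i$ end in period $e_i$.

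Fix a free bit of $d_i$, where $0<i<r$. Its witness consists of the first $e_r$ periods of $\Omega$, modified as follows. For every $d\ge0$ that has this bit equal to $0$ and satisfies $e_i(d)<e_r$, we place a *trap* at period $e=e_i(d)$. To do so, take the $2p$ positions that start at the $a_i$ of period $e$, remove both occurrences of $a_i$ from them, and put $a_ia_i$ at their end. Positions outside traps keep their numbers from $\Omega$.

A trap lies within periods $e,e+1,e+2$, so the traps are disjoint. A run that crosses a whole trap places two letters in it, just as it would in $\Omega$.

Consider a trap at $e\ne e_i$. Since $e\equiv i\Delta\pmod Q$, it is a multiple of $\Delta$ different from every $e_j$. Hence $e_{j-1}+\Delta\le e\le e_j-\Delta$ for some $j$. Run $j$ crosses this whole trap, even if the embedding is delayed by up to two periods. Such traps therefore have no effect.

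If the bit of $d_i$ is $1$, there is no trap at $e_i$, and $x$ embeds. If it is $0$, the last letter of run $i$ lands on the first relocated $a_i$. The next itemset is not $\{a_i\}$, so it lands after the trap, one or two periods later than in $\Omega$. This delay persists, and $x$ does not fit in $e_r$ periods. ■

*Proof of Theorem 2:* Write $n=\|\tau\|$, $\mathsf c=\mathsf c(\tau)$ and $h=h(\tau)$. Let $H\le5h$ be the total weight of $\tau$. The number of units is at most $H$.

*Upper bound.* Let $\tau$ lie in a shattered set with $d$ other members, so that $d\le h$. If $\tau$ has no runs, then $n=H\le 5h$, and the bound follows. Otherwise write $\tau=\sigma a^M\sigma'$, where $a^M$ is a longest run. Then $n\le MH$.

For each set of $\lfloor d/2\rfloor$ other members, choose a subsequence of $\tau$ that belongs to exactly those other members. This gives at least $2^d/(d+1)$ pairwise incomparable subsequences.

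Let $Z$ be the number of pairs $(x,y)$ of possibly empty sequences such that $x\sqsubseteq\sigma$ does not end with $\{a\}$ and $y\sqsubseteq\sigma'$ does not start with $\{a\}$. Every subsequence of $\tau$ lies in one of the chains $\{xa^jy:j\ge0\}$, so $Z\ge2^d/(d+1)$.

Each pair yields $M$ subsequences of $\tau$, with $1\le j\le M$. A subsequence arises in this way at most once for each of its runs. It has at most $H$ runs, because they start in different units of $\tau$. Thus $ZM\le H\mathsf c$, and so $2^d/(d+1)\le H^2\mathsf c/n$. We conclude that
$$\mathsf{sh}(\tau)\le\log(\mathsf c/n)+O(\log h).$$

*Lower bound.* If $\tau$ has only one item, then $\mathsf c=n$ and there is nothing to prove. Otherwise fix an integer $t\ge5$ and put $\varepsilon=1/t$. It suffices to show that
$$\mathsf{sh}(\tau)\ge h-\log(n+1)-O(\varepsilon H)-O_t(1).\tag{3}$$

By Theorem 1, for each integer $K$ there is an integer $F(K)\ge0$ such that every nonempty $\sigma$ has a system of size at least
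$$h(\sigma)-\varepsilon2^{-K}\|\sigma\|-F(K).\tag{4}$$
After increasing $F(K)$ by $4$, we may assume that the first and last itemsets of $\sigma$ are handled by itemset systems.

*Step 1: separating scales.* Let $K_0\ge11$ be an integer that is large in terms of $t$, and put $K_{s+1}=t(K_s+F(K_s))$. For some $0\le s<t$, the runs with weight in $[K_s,K_{s+1})$ weigh at most $\varepsilon H$ in total. Put $K=K_s$ and $\Lambda=K_{s+1}$.

Likewise, for some $0\le i_0<t$, the runs with weight in the intervals $[\Lambda t^i,\Lambda t^{i+1})$, where $i\ge0$ and $i\equiv i_0\pmod t$, weigh at most $\varepsilon H$ in total.

Shrink all these runs to one letter. By Lemma 1, the result $\tau_1$ has $h(\tau_1)\ge h-2\varepsilon H$.

Put $\Lambda_1=\Lambda$, and $\Lambda_j=\Lambda t^{i_0+1+(j-2)t}$ for $j\ge2$. Then $t\Lambda_j\le\Lambda_{j+1}\le t^t\Lambda_j$. Each run of $\tau_1$ either has weight below $K\le\varepsilon\Lambda_1$, or has weight in $[\Lambda_j,\varepsilon\Lambda_{j+1})$ for some $j$. In the second case we call it *long*, of *level* $j$.

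*Step 2: between the long runs.* Call the maximal factors of $\tau_1$ without long runs *stretches*. There are at most $1+H/\Lambda$ of them, and their total item-length is at most $2^KH$. Give each a system satisfying (4). The sizes of these systems fall short of the sum of $h$ over the stretches by at most $2\varepsilon H+O_t(1)$.

*Step 3: the long runs.* For each level $j$, cut the list of units of $\tau_1$ into blocks of $R_j=\lceil2^{\varepsilon\Lambda_j}\rceil$ units, the last possibly shorter. Cut these blocks again at every run of higher level. The level-$j$ runs in one resulting part form a *group*.

A group has at most $R_j$ runs. Each unit between two consecutive runs of the group has length at most $R_j$. Apply Lemma 7 to the group with $L=R_j^2$ and a ruler for $\tau$. Here $Q\le5R_j^3$, so
$$\log Q+5\le3\varepsilon\Lambda_j+11\le4\varepsilon\Lambda_j .$$
A run of weight $w\ge\Lambda_j$ has $\log M\ge w-1$. Thus $M\ge8Q$, and every run of the group but the longest contributes at least $(1-4\varepsilon)w$ witnesses.

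It remains to bound the weight of the omitted runs. Let $N_j$ be the number of runs of level above $j$. There are at most $H/R_j+1+N_j$ groups of level $j$. Below the top occupied level we have $1+N_j\le2N_j$. At the top level, we bound the weight of one omitted run by $\log(n+1)$. The omitted weight is therefore at most
$$\log(n+1)+\varepsilon H\sum_j\frac{\Lambda_{j+1}}{R_j}+2\varepsilon\sum_j\Lambda_{j+1}N_j .$$
The first sum is at most $t^t\sum_j\Lambda_j2^{-\varepsilon\Lambda_j}$, which is at most $1$ when $K_0$ is large. A run of level $i$ contributes at most $\Lambda_2+\dots+\Lambda_i\le2\Lambda_i$ to the second sum, so that sum is at most $2H$.

By subadditivity of $h$, the number of witnesses from Steps 2 and 3 is at least the right side of (3).

*Step 4: combining the witnesses.* Form a base from $\tau_1$ by replacing each stretch with its own base. Substitute each witness for its stretch, or for the factor from the first to the last run of its group.

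A pattern takes one pattern in each stretch and a positive length in each long run. At the ends of a stretch, the itemset systems keep singletons unchanged and keep at least two items of any larger itemset. So every long run remains a run of the pattern, and Lemma 3 applies. Each witness thus depends only on the corresponding part of the pattern.

To realize a given subset of the witnesses, first choose the patterns in the stretches. Then choose the run lengths in increasing order of level. When a group is reached, everything between its runs is already fixed, and Lemma 7 supplies suitable lengths. Later choices do not touch that part of the pattern. Hence the witnesses are shattered by subsequences of $\tau$.

*Step 5: adding $\tau$.* The last itemsets of all these patterns contain a common item. Let $a$ be a different item of $\tau$, and replace each witness $T$ by $Ta^n$. For each pattern $x$,
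$$x\sqsubseteq Ta^n\iff x\sqsubseteq T\iff xa^n\sqsubseteq Ta^n .$$
Also $x\sqsubseteq\tau$, whereas $xa^n\not\sqsubseteq\tau$. So the new witnesses together with $\tau$ are shattered, which proves (3). ■

### E. Patterns of bounded length

Mining tasks often restrict the length of the patterns. Over an alphabet of $k\ge2$ letters, let $V_k(n,\ell)$ be the largest number of strings of length at most $n$ shattered by patterns of length at most $\ell$. Let $N_k(n,\ell)$ be the largest number of subsequences of length at most $\ell$, including the empty one, in a string of length $n$.

*Theorem 3:* $\log N_k(n,\ell)-O(E(n))\le V_k(n,\ell)\le\log N_k(n,\ell)+1$.

*Proof:* The upper bound is the count from Section I.

For the lower bound, take an extremal string and remove its last $\lceil2W^2\rceil$ letters. This divides the number of relevant subsequences by at most $2^{\lceil2W^2\rceil}$. Cut the rest into $m\le\lceil n/b\rceil$ small cells.

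Split each relevant subsequence into one part per cell. Each nonempty part is tight in a minimal factor of its cell that contains it. Record that factor and the length of the part, or record that the part is empty. There are at most $(b^3+1)^m=2^{O(E(n))}$ possible records.

Take the most common record. Apply Lemma 6 to the concatenation of its factors, letting $Y_i$ consist of the tight subsequences of the recorded length. Then $\sum\log|Y_i|\ge\log N_k(n,\ell)-O(E(n))$. Properties 2 and 3 give the required lengths. ■

### F. Discussion

Lemma 6 also shows that a near-optimal score is cheap to compute. Cut $\tau$ greedily into cells $\sigma_i$ and put $\hat h(\tau)=\sum_ih(\sigma_i)$. A large cell contributes its size. A small cell can be handled by listing its at most $n^{1/6}$ subsequences, so the total time is $n^{7/6+o(1)}$.

By Lemma 1, $1+\hat h$ is a valid score. By Lemmas 2 and 6, the subsequences of $\tau$ shatter $\hat h(\tau)-O(E(n))$ transactions, so $\hat h(\tau)\le h(\tau)+O(E(n))$. Theorem 2 now implies that no valid score, however expensive, is smaller by more than $o(n)$ on any transaction. To this accuracy, this settles the search for better capacity bounds proposed in [1].

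The conclusion applies to bounds that score transactions separately. Methods that use relations between transactions can do better on a particular dataset.

## V. Evaluation on fixed alphabets

Let $\varphi_k$ be the positive root of $z^k=z^{k-1}+\dots+z+1$, so that $\varphi_2$ is the golden ratio. In this section, implied constants may depend on $k$.

*Corollary 1:* For every fixed $k\ge2$:

1. $V_k(n,n)=n\log\varphi_k+O(E(n))$.
2. $V_k(n,\ell)=\ell\log k+O(E(\ell))$ whenever $n\ge(k+1)\ell/2$.

Both statements remain true for strings of length exactly $n$. The second remains true for patterns of length exactly $\ell$ if $n\ge(k+3)\ell/2$.

*Proof:* Write $N(n)=N_k(n,n)$. Classifying subsequences by their first letter gives $N(n)\le1+N(n-1)+\dots+N(n-k)$, and the cyclic string $12\cdots k12\cdots$ attains equality (see [5]). So $N(n)=\Theta(\varphi_k^n)$, and Theorem 3 gives the first statement.

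In the cyclic string, a random letter advances the leftmost embedding by a uniform amount in $\{1,\dots,k\}$. By symmetry, at least half of the $k^\ell$ patterns of length $\ell$ embed in the first $\lceil(k+1)\ell/2\rceil$ positions. Theorem 3 at this length gives the lower bound in the second statement. Counting all patterns gives the upper bound.

The constructed patterns have a common length and, by tightness, a common last letter. Appending the same suffix to all patterns and witnesses preserves containment, and we use this to bring the patterns to length $\ell$ when required. We then pad the witnesses to length $n$ with a letter different from the last letter of the patterns. ■

Table I compares these values with the earlier bounds. The upper bound $n\log\varphi_k+O(1)$ already follows by combining [1] and [5]; the matching lower bounds are the new part.

TABLE I: VC-dimension on binary strings of length $n$

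| Patterns | Lower bound in [6] | Upper bound in [6] | This paper |
|---|---|---|---|
| Any length | $n/3$ | $n+1$ | $(0.694\ldots+o(1))\,n$ |
| Length $\ell\le2n/5$ | $\ell/5$ | $\ell$ | $(1-o(1))\,\ell$ |

## VI. Conclusions

The largest shattered set through a transaction $\tau$ has size $\log(\mathsf c(\tau)/\|\tau\|)+o(\log\mathsf c(\tau))$. The count behind the s-index is therefore asymptotically exact for all transactions of superpolynomial capacity, even over two letters.

Our results are asymptotic, and we have not shown that the error terms are optimal. It remains open whether $E(n)$ can be replaced by $n^{1-\delta}$ for some $\delta>0$, and how large $\log\mathsf c(\tau)-\mathsf{sh}(\tau)$ is for the alternating binary string.
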